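# Trading Modalities for Samples in Dictionary Learning: An Efficient Algorithm and Matching Low-Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies the benefit of learning dictionaries jointly when $J$ modalities share only a sparse support. We consider Bernoulli–Gaussian codes with $s\in[\sqrt M,M/2]$ of $M$ atoms active on average, incoherent and well-conditioned dictionaries of bounded redundancy, and Gaussian noise of unknown covariance. For $J\le M^3$ modalities of dimension $\Theta(M)$ and constant signal-to-noise ratio (SNR), we give a polynomial-time algorithm that uses, up to logarithmic factors,
$$\frac{s^2}{J}+\frac{s\sqrt M}{J^{1/3}}+M$$
samples. It recovers every atom with error of the order of the coherence plus $1/\log M$. For Gaussian dictionaries, worst-case noise covariance, and $s$ a polylogarithmic factor above $\sqrt M$, all three terms are necessary up to logarithms: the first two for low-degree polynomial estimators, and the last for all estimators. The bounds extend to unequal dimensions and noise levels, provided that one modality is as above.

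## I. Introduction

Many systems record the same event with several sensors. A natural model for such data gives each sensor its own dictionary and its own coefficients, and couples the sensors only through the set of active atoms.

Let $L$ be the number of samples, $J$ the number of modalities, and $D_j\in\mathbb R^{N_j\times M}$ the dictionary of modality $j$. Fedorov and Rao [1] observed experimentally that joint learning recovers dictionaries which separate learning misses, and asked whether such benefits can be proved. Extending [2], they showed that the number of noiseless observations sufficient for a unique factorization drops from $J(s+1)\binom Ms$ to $(Js+1)\binom Ms$. The saving is less than a fraction $1/(s+1)$ of an exponentially large number. Three questions remain:

- **Q1** How does the sample size needed by an *efficient* learner depend on $J$?
- **Q2** How much does a clean modality help a noisy one?
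- **Q3** Can additional modalities give nearly linear sample size when $s\gg\sqrt M$?

We review earlier work with these questions in mind. For one square dictionary, $O(M\log M)$ samples suffice when $s=O(\sqrt M)$ [3], [4]. Methods that detect overlapping supports from inner products stop at about the same sparsity [5]. Polynomial-time methods for linear or nearly linear sparsity [6]–[9] use many more samples. For independent component analysis, which includes square Bernoulli–Gaussian dictionary learning at linear sparsity, Auddy and Yuan [10] show that about $M$ samples suffice statistically. They also show that about $M^2$ are sufficient for an efficient estimator and necessary for a low-degree one. All of these results have $J=1$.

| | Modalities | Sparsity | Samples | Efficient |
|---|---|---|---|---|
| [1] | $J$ | $s<\mathrm{spark}/2$ | about $s\binom Ms$ | no |
| [3], [4] | 1 | $O(\sqrt M)$ | $O(M\log M)$ | yes |
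| [8] | 1 | $\Theta(M)$ | $\tilde O(M^3)$ | yes |
| [10] | 1 | $\Theta(M)$ | $\tilde O(M^2)$ | yes |
| Proposed | $J$ | $\sqrt M$ to $M/2$ | $\tilde O(s^2/J+s\sqrt M/J^{1/3}+M)$ | yes |

*Table I. Sample sizes at constant or infinite SNR. The assumptions differ between rows.*

The shared-support model is an instance of independent vector analysis, for which identifiability conditions and Cramér–Rao bounds are known [11]. Bi et al. [12] reduce sample complexity with a different resource, namely multiple environments. Computational separations between multimodal and unimodal learning have been constructed for specially designed tasks [13], [14]. We know of no earlier answer to Q1–Q3.

### A. Contributions

Under the model and assumptions of Section II:

1. We give a polynomial-time algorithm whose sample size is an explicit function of all the dimensions and noise levels (Theorem 1).
2. We obtain exact recovery of arbitrary invertible dictionaries from noiseless data at linear sparsity. Once $J\ge M^{3/2}$, this takes $\tilde O(M)$ samples (Corollary 1).
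3. We match the sample size of Theorem 1 up to logarithms, for bounded SNR, worst-case noise covariance, and $s$ a polylogarithmic factor above $\sqrt M$. One bound applies to low-degree polynomials (Theorem 2) and the other to all estimators (Theorem 3).

### B. On the Motivation of this Work

Once the supports are known, the other modalities carry no information about $D_k$. Their only role is to help find the supports. Our results show that this task has two computational bottlenecks. The first is to find the row space of the support matrix, and its cost falls like $1/J$. The second is to find the correct basis of that space, and its cost falls only like $J^{-1/3}$.

## II. Proposed Approach

We use the one-to-one prior of [1] with binary variances. The samples are independent copies of
$$y_j=D_jx_j+n_j,\qquad x_j\mid\gamma\sim\mathsf N(0,\operatorname{diag}\gamma),\qquad n_j\sim\mathsf N(0,\Psi_j),\qquad j\in[J].\tag1$$
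The entries of $\gamma\in\{0,1\}^M$ are independent Bernoulli$(\theta)$, and $s=\theta M$. The noise is independent of $\gamma$, and all $x_j,n_j$ are independent given $\gamma$. The learner knows $M$, $\theta$, and numbers $v_j$ such that $\theta D_jD_j^T+\Psi_j\preceq v_jI$.

Define the strength $a_j$ of a modality, and two sample sizes, by
$$a_j=\frac{\theta}{N_jv_j^2},\qquad L_0=\frac1{\|a\|_2^2}+\frac{\sqrt M}{\|a\|_3},\qquad F_k=\frac{N_kv_k(1+v_k)}\theta .\tag2$$
We call a modality *clean* if $N_j=\Theta(M)$ and $v_j=O(\theta)$. Then $a_j=\Theta(1/s)$ and $F_j=\Theta(M)$.

Throughout, $\kappa$ is a known constant and $M$ is sufficiently large. We write $d_{jm}$ for the columns of $D_j$, $G_j=D_j^TD_j$, and $\circ$ for the entrywise product.

**Assumption 1.** For all $j$, $\|G_j\|\le\kappa$, all entries of $G_j-I$ have magnitude at most $\mu$, and $G_j\circ G_j\succeq\kappa^{-1}I$.

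**Assumption 2.** We have $\sqrt M\le s\le M/2$, the numbers $J,N_j,v_j$ are at most $M^3$, and $\|a\|_3\ge1/(s\log M)$.

Assumption 1 covers orthogonal dictionaries and overcomplete Gaussian dictionaries of bounded redundancy (Appendix D). The condition on $\|a\|_3$ holds as soon as one modality is clean.

### A. Lifted Samples

From two samples $y,y'$ with supports $\gamma,\gamma'$, form the *lifted sample* $f=(f_j)$:
$$z_j=y_j+\mathrm iy_j',\qquad f_j=z_jz_j^T/\sqrt\vartheta,\qquad\vartheta=2\theta(1-\theta).$$
No conjugate is taken, as in Good's formula for cumulants [15]. The unknown noise covariance then cancels:
$$\mathbb E[f_j\mid\gamma,\gamma']=A_j\zeta,\qquad A_jc=D_j\operatorname{diag}(c)D_j^T,\qquad\zeta=(\gamma-\gamma')/\sqrt\vartheta .\tag3$$
The vector $\zeta$ has mean zero and identity covariance, and it is common to all modalities. Shared variances are also used to separate sources in [16].

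For a group $\mathcal G$ of modalities, we write $\langle u,u'\rangle=\operatorname{avg}_{j\in\mathcal G}\operatorname{tr}(u_ju'_j)$.

### B. Where do the three terms come from?

The pairing of two lifted samples is a noisy measurement of the overlap of their supports. Averaging over modalities reduces the noise. With $\|a\|_2^{-2}$ samples, the pairings yield an encoder whose conditional mean is an unknown rotation of $\zeta$. Traces of products of three lifted samples determine the rotation, at a cost of $\sqrt M/\|a\|_3$ samples. After that, $D_k$ is found by regression from $F_k$ samples.

## III. Complete Algorithm

The *trimmed mean* of $n$ matrices at scale $\sigma$ deletes all singular values above $\sigma\sqrt n/\log M$ and then averages (cf. [17]). In each use, $\sigma^2$ is the second-moment bound proved in Appendix B. A *batch* consists of $\ell=(M+L_0)(\log M)^{O(1)}$ fresh lifted samples.

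1. **Groups.** Partition the modalities by the dyadic ranges of $N_j$ and $v_j$. For $p=2,3$, let $\mathcal G_p$ be the class with the largest $\sum a_j^p$. If $|\mathcal G_2|$ is below a suitable power of $\log M$, keep only one of its members.
2. **Encoder.** From one batch $f^1,\dots,f^\ell$, define $g(f)=\ell^{-1/2}(\langle f,\operatorname{Re}f^i\rangle)_{i\le\ell}$, pairing over $\mathcal G_2$. Compute the trimmed mean of $\operatorname{Re}(gg^T)$ on a second batch. Let $W$ consist of its top $M$ eigenvectors, each divided by the square root of its eigenvalue. Set $w(f)=W^Tg(f)$.
3. **Triangles.** With $f,f',f''$ ranging over three batches, form
$$T=\operatorname{Re}\ \operatorname*{avg}_{f,f',f''}\Big[\operatorname*{avg}_{j\in\mathcal G_3}\operatorname{tr}(f_jf_j'f_j'')\Big]\,w(f)\otimes w(f')\otimes w(f'').$$
Two independent copies $T,T'$ define an operator on $M\times M$ matrices, as in tensor PCA [18]:
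$$(\mathcal TX)_{cc'}=\sum_{k,b,b'}T_{kbc}X_{bb'}T'_{kb'c'}.\tag4$$
Let $Q$ be the trimmed mean of $(\log M)^{O(1)}$ independent copies of $\mathcal T$, scaled to norm one.
4. **Rounding.** Extract unit vectors $c_1,\dots,c_M$ from $Q$ using Lemma 5.
5. **Atoms.** On the remaining samples, let $\hat d_{km}$ be the top singular vector of the trimmed mean of $\operatorname{Re}(f_k\,w^Tc_m)$.

## IV. Analysis

We state the guarantee first and then the lower bounds. All proofs are in the appendices.

**Theorem 1.** *For every $\kappa$ there are $\mu_0,C>0$ with the following property. Let Assumptions 1 and 2 hold with $\mu\le\mu_0$. The algorithm runs in polynomial time. With probability at least $1-M^{-10}$, there is one permutation $\pi$ such that*
$$\max_m\min_\pm\|\hat d_{k\pi(m)}\pm d_{km}\|\le C(\mu+1/\log M)$$
*for every modality $k$ satisfying $L\ge(\log M)^C(L_0+F_k)$.*

For square dictionaries and noiseless data, Assumption 1 is unnecessary and recovery is exact.

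**Corollary 1.** *Fix $\theta\in(0,1/2]$. Let $J\le M^3$, let $\Psi_j=0$, and let the $D_j$ be arbitrary invertible matrices. With probability at least $1-M^{-9}$, all dictionaries can be recovered exactly, up to column scalings and a common permutation, from*
$$\big(M^2/J+M^{3/2}/J^{1/3}+M\big)(\log M)^{O(1)}$$
*samples. The procedure consists of whitening, the algorithm above, and $JM$ linear programs.*

For the converse, let $\kappa\ge9$, $N_j\ge9M/\kappa$, and $v_j\ge2\kappa\theta$. The last condition bounds the SNR. Draw the entries of all $D_j$ independently from $\mathsf N(0,1/N_j)$. We call this the *Gaussian ensemble*.

We need a target that is invariant under signs and permutations, and we use the tensor $\sum_md_{km}^{\otimes4}$. On $\{\|D_k\|^2\le\kappa\}$ this tensor is Lipschitz in $D_k$ for the Frobenius norm. Hence an accurate dictionary estimate, with its singular values clipped, estimates it with small relative error. Almost all of its expected squared norm lies in entries with four distinct indices. By symmetry it suffices to consider
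$$\varphi=N_k^2\sum_md_{km}[1]\,d_{km}[2]\,d_{km}[3]\,d_{km}[4],\qquad\mathbb E\varphi^2=M.$$

**Theorem 2.** *Consider the Gaussian ensemble under Assumption 2. Set $\Psi_j=v_jI-\theta D_jD_j^T$ if $\|D_j\|^2\le\kappa$, and $\Psi_j=v_jI$ otherwise. There is $C=C(\kappa)$ such that, if*
$$q\ge\log M,\qquad s\ge q^C\sqrt M,\qquad\max(L,M)\le q^{-C}L_0,$$
*then every polynomial $P$ of degree at most $q$ in the data satisfies*
$$\mathbb E(P-\varphi)^2\ge M-2.$$
*For $J=1$, the same holds with $a_1^{-2}$ in place of $L_0$ and without the condition on $\|a\|_3$.*

Such polynomials therefore do essentially no better than the estimate $0$. Failure at polylogarithmic degree is standard evidence of computational hardness [19]. The remaining term $F_k$ is necessary regardless of computation.

**Theorem 3.** *Consider the Gaussian ensemble with $\Psi_j=v_jI/2$. There is $c>0$ such that, for $L\le cF_k$, any estimator returning $M$ unit vectors has probability at most $1/2$ of returning one whose correlation with $d_{k1}$ has magnitude at least $1/2$.*

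## V. Results

We now specialize the bounds, suppressing logarithmic factors.

### A. Many Clean Modalities

For $J$ clean modalities, Table II answers Q1 and Q3.

| Number of modalities | $L_0+F_k$ | At $s=\Theta(M)$ |
|---|---|---|
| $J\le(s^2/M)^{3/4}$ | $s^2/J$ | from $M^2$ to $M^{5/4}$ |
| $(s^2/M)^{3/4}\le J\le(s^2/M)^{3/2}$ | $s\sqrt M/J^{1/3}$ | from $M^{5/4}$ to $M$ |
| $J\ge(s^2/M)^{3/2}$ | $M$ | $M$ |

*Table II. The three regimes.*

The gain comes entirely from the shared support. For example, take $s=M/2$, $L=M^{3/2}$, and $J=M^{3/4}$ in the ensemble of Theorem 2. All dictionaries are learned in polynomial time. If each modality instead draws its own supports, the other modalities are independent of modality $k$. The $J=1$ bound then rules out polynomials of degree $M^{\Omega(1)}$.

### B. One Clean and One Noisy Modality

Let $\theta$ be constant, and let the noisy modality have dimension $\Theta(M)$ and noise level $v_2=\sigma^2\gg1$. On its own, it requires $M^2\sigma^8$ samples for low-degree estimators. Paired with one clean modality, it requires $M^2+M\sigma^4$, and this many suffice. This answers Q2.

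### C. Discussion

Theorem 2 concerns low-degree polynomials and does not rule out every polynomial-time algorithm. Its noise is colored so that the data have isotropic covariance. Theorem 1 allows this noise, but we do not prove the computational bound for white noise or noiseless data. The running time of our algorithm has a large exponent, and we make no claim about the EM iteration of [1].

## VI. Conclusion

In the Bernoulli–Gaussian model, a shared support reduces the sample size of efficient dictionary learning by a polynomial factor, and enough modalities make it nearly linear. Under our assumptions, the $\ell_2$ and $\ell_3$ norms of the modality strengths determine the reduction, and low-degree methods cannot improve it by more than logarithmic factors.

## Appendix A. Tools and Moments

Constants in $O(\cdot)$ depend only on $\kappa$, and $\lesssim$ hides a factor $(\log M)^{O(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\log^2M)}$. We write $X\prec b$ if $X\lesssim b$ w.o.p.

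Polynomial union bounds preserve these statements. By Markov's inequality, they also hold conditionally on earlier batches, w.o.p. over those batches. The logarithmic factors in $\ell$ and in the number of copies of $\mathcal T$ are chosen last. Put $\delta=1/\log M$.

We use four standard facts.

**(T1)** A vector-valued Gaussian polynomial $P$ of bounded degree satisfies $\mathbb E\|P\|^4=O((\mathbb E\|P\|^2)^2)$ and $\|P\|^2\prec\mathbb E\|P\|^2$ [20].

**(T2)** If $P$ also involves the Bernoulli variables, hypercontractivity gives $\mathbb E\|P\|^4\le M^{O(1)}(\mathbb E\|P\|^2)^2$ [20]. By Cauchy–Schwarz, an overwhelming event carries at least half of $\mathbb E\|P\|^2$. We may therefore use bounds that hold w.o.p. inside such second moments.

**(T3)** Let $x^1,\dots,x^\ell$ be i.i.d. vectors of polynomial dimension, with $\|x\|^2\prec b$ and $S=\mathbb Exx^T$. Matrix Chernoff bounds [21], applied after truncation, give w.o.p.
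$$\operatorname{avg}x^i(x^i)^T\preceq(\log M)^{O(1)}\big(S+(b/\ell)I\big).$$
If (T2) applies to $x$ and $\ell\lambda_{\min}(S)/b$ exceeds a suitable power of $\log M$, the average is also at least $\lambda_{\min}(S)I/4$.

**(T4)** If $\|\mathbb EXX^T\|,\|\mathbb EX^TX\|\le\sigma^2$, the trimmed mean of $n$ copies is w.o.p. within $O(\sigma\log M/\sqrt n)$ of $\mathbb EX$ in operator norm. To see this, pass to the symmetric dilation. The part deleted at level $b$ lies between $-X^2/b$ and $X^2/b$, and matrix Bernstein [21] controls the rest.

Fix a group of $K$ modalities. Let $N$ and $v$ be its largest $N_j$ and $v_j$, and put $\tau=v^2/\theta$. Assumption 1 gives $v=\Omega(\theta)$, $Nv=\Omega(s)$, and $N=\Omega(M)$. The matrix $H_j=A_j^TA_j=G_j\circ G_j$ has nonnegative entries and row sums at most $\kappa^2$.

There are $O(\log^2M)$ classes in Step 1. Hence $\mathcal G_p$ satisfies $K/(N\tau)^p\gtrsim\|a\|_p^p\gtrsim s^{-p}$, and so
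$$\tau\lesssim\theta K\ \text{ for both groups},\qquad\frac{N^2\tau^2}K\lesssim L_0\ \text{ for }\mathcal G_2,\qquad N\tau\lesssim\frac{\ell K^{1/3}}{\sqrt M}\ \text{ for }\mathcal G_3.\tag5$$

For a tuple $u=(u_j)$ of complex matrices, define
$$\|u\|^2=\operatorname{avg}_j\|u_j\|_F^2,\qquad\bar Au=\operatorname{avg}_jA_j^Tu_j,\qquad|u|_0^2=\|\bar Au\|^2+K^{-2}\sum_j\|A_j^Tu_j\|^2.$$
Note that $|u|_0=O(\|u\|)$. For a lifted sample, put $\omega=\gamma+\gamma'$ and
$$\Sigma_j=A_j\omega+2\Psi_j,\qquad\sigma_{jm}=d_{jm}^T\Sigma_jd_{jm},\qquad\Phi u=(\theta K^2)^{-1/2}\big(\Sigma_j^{1/2}u_j\Sigma_j^{1/2}\big)_j.$$
Thus $\Sigma_j=\mathbb E[z_jz_j^*\mid\gamma,\gamma']$. The norm $\|\Phi u\|_F$ sums over $j$ without averaging.

**Lemma 1.** *For every modality $j$ and every fixed $u$,*
$$\mathbb E[f_j\langle f,u\rangle]=A_j\big(\bar Au+2K^{-1}\mathbb 1[j\in\mathcal G]A_j^Tu_j\big),\tag6$$
$$\operatorname{Var}(\langle f,u\rangle\mid\gamma,\gamma')=O(\|\Phi u\|_F^2),\qquad\mathbb E|\langle f,u\rangle|^2=O\big(|u|_0^2+\tfrac\tau K\|u\|^2\big).\tag7$$
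*Moreover $\|\Sigma_j\|=O(1+v)$. With primes now denoting an independent lifted sample,*
$$\operatorname{tr}\Sigma_j\prec Nv,\quad\operatorname{tr}\Sigma_j\Sigma_j'\prec Nv^2,\quad\sum_m\sigma_{jm}^2\prec M(\theta+v^2),\quad\sum_m\sigma_{jm}\sigma'_{jm}\prec Mv^2.\tag8$$

*Proof.* For $j\ne k$, conditional independence and (3) give $\mathbb Ef_j\otimes f_k=\sum_md_{jm}^{\otimes2}\otimes d_{km}^{\otimes2}$. For $j=k$, Wick's formula has three pairings, each with mean $\sum_md_{jm}^{\otimes4}$. This proves (6).

Given the supports, $z_j=Re$ for a real standard Gaussian vector $e$ and a matrix $R$ with $RR^*=\Sigma_j$. Therefore
$$\operatorname{Var}(z_j^Tu_jz_j\mid\gamma,\gamma')\le2\|R^Tu_jR\|_F^2=2\|\Sigma_j^{1/2}u_j\Sigma_j^{1/2}\|_F^2.$$
The last squared norm has mean at most $4v^2\|u_j\|_F^2+\vartheta\|A_j^Tu_j\|^2$. The conditional mean of $\langle f,u\rangle$ is $\zeta^T\bar Au$. These facts give (7).

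Bernstein's inequality gives $\|\omega\|_1\prec s$. Applied conditionally on $\omega$, and using $\theta^2M\ge1$, it also gives
$$\omega^TH_j\omega'\prec\theta^2M,\qquad\omega^TH_j^2\omega'\prec\theta^2M.\tag9$$
Now (8) follows from $\sigma_{jm}\le(H_j\omega)_m+4v$ and $\operatorname{tr}\Sigma_j\Sigma_j'\le\omega^TH_j\omega'+2v\operatorname{tr}(\Sigma_j+\Sigma_j')$. ∎

## Appendix B. Proof of Theorem 1

**Lemma 2 (encoder).** *W.o.p. over Step 2, there are an orthogonal matrix $V$, scalars $\chi_j\in[3^{-1/2},3^{1/2}]$, and matrices $B,B_j$ with $\|B\|+\|\sum_jB_j^TB_j\|=O(1)$, such that a fresh sample satisfies*
$$\mathbb E[f_j\,w^Tc]=A_j\tilde B_jc,\qquad\tilde B_j:=B+2B_j=\chi_jV+O(\delta),$$
$$\mathbb E|w^Tc|^2\lesssim\|c\|^2,\qquad\|w\|^2\prec M.$$

*Proof.* Work in $\mathcal G_2$. Let $Uc=\ell^{-1/2}\sum_ic_i\operatorname{Re}f^i$, so that $g^Tc=\langle f,Uc\rangle$. Put $B^0=\bar AU$ and $B_j^0c=K^{-1}A_j^T(Uc)_j$, with $B_j^0=0$ outside the group. By (6),
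$$\mathbb Egg^T=(B^0)^TB^0+2\sum_j(B_j^0)^TB_j^0.\tag{10}$$

*Bounds on $U$.* By (8) and (T1), $\|f_j\|_F^2\prec N^2\tau$. The conditional second moment of $A_j^Tf_j$ is $O(\sum_m\sigma_{jm}^2/\theta)\prec M(1+\tau)$. Its conditional mean $H_j\zeta$ has squared norm $\prec M$. Conditional independence across $j$ then gives $|f|_0^2\prec M$.

By (5) and (7), $\mathbb E|\langle f,u\rangle|^2\lesssim\|u\|^2$. Apply (T3) to the images of $\operatorname{Re}f^i$ under the three maps $\bar A$, $(K^{-1}A_j^T)_j$, and $\sqrt{\tau/K}\,I$. The squared norms of these images are $\prec M+L_0$. The second map has squared operator norm $O(1/K)$. Together with (7), this yields
$$\|B^0\|\lesssim1,\qquad\Big\|\sum_j(B_j^0)^TB_j^0\Big\|\lesssim\frac1K+\frac M\ell,\qquad\mathbb E|g^Tc|^2\lesssim\|c\|^2.\tag{11}$$
The vector $\bar A\operatorname{Re}f$ has conditional mean $(\operatorname{avg}H_j)\zeta$, so its second moment is at least $\kappa^{-2}I$. By (T3),
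$$B^0(B^0)^T\succeq I/(4\kappa^2).\tag{12}$$

*Conditional covariance of $g$.* Fix the supports of a fresh sample, and hence $\Phi$. By (8),
$$\|\Phi\operatorname{Re}f^i\|_F^2\le\frac{1}{\theta\vartheta K^2}\sum_j\|\Sigma_j^{1/2}z_j^i\|^4\prec\frac{N^2\tau^2}K\lesssim L_0.$$
By (7), the second-moment form of $\Phi\operatorname{Re}f^i$ at $u$ is $O(K^2|\Phi u|_0^2+\tau\|\Phi u\|_F^2)$. The first of these forms has trace $2(\theta K^2)^{-1}\sum_{j,m}\sigma_{jm}^2\prec M$. The second has norm $O(\tau(1+v)^2/(\theta K^2))\lesssim1$.

It follows that $\|\Phi U\|_F^2\prec L_0$. By (T3), the $M$ largest squared singular values of $\Phi U$ also sum to $\prec M$. The conditional mean of $g$ is $(B^0)^T\zeta$, so (7) and (T1) give $\|g\|^2\prec M+L_0$.

*Whitening.* By (T2) and (11), $\operatorname{Re}(gg^T)$ has second moment $\lesssim M+L_0$. Its trimmed mean is therefore within $\delta$ of (10).

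If $K=1$, then (10) equals $\chi(B^0)^TB^0$ with $\chi=3$. Otherwise, choose the cutoff in Step 1 and the batch size so that the middle quantity in (11) is at most $\delta^2$, and put $\chi=1$. By (12), $\|W\|=O(1)$, and $B=B^0W$ satisfies $\chi B^TB=I+O(\delta)$.

Let $V$ be the polar factor of $B$, and let $B_j=B_j^0W$. The formula for the mean follows from (6), and the second-moment bound follows from (11). Since $W$ has $M$ columns, $\|\Phi UW\|_F^2\prec M$. Hence $\|w\|^2\prec M$ by (7) and (T1). ∎

From now on we condition on Step 2 and work in $\mathcal G_3$. For a random tensor $T$, define
$$\alpha(T)=\sup_{\|X\|_F=1}\mathbb E\|T(X,\cdot)\|^2,\qquad\beta(T)=\sup_{\|x\|=1}\mathbb E\|T(\cdot,x,\cdot)\|_F^2,$$
where $X$ is contracted with the first two modes. Clearly $\beta\le M\alpha$.

Let $T,T'$ be any independent tensors. Row $c$ of (4) is $T'$ contracted with the matrix $(\sum_bT_{kbc}X_{bb'})_{kb'}$. Condition on $T$ and sum over $c$, then exchange the roles of the two tensors. This gives
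$$\mathbb E\|\mathcal TX\|_F^2\le\min\{\alpha(T')\beta(T),\ \alpha(T)\beta(T')\}\,\|X\|_F^2.\tag{13}$$

**Lemma 3 (variance).** *We have $\|\mathbb E\mathcal T^T\mathcal T\|+\|\mathbb E\mathcal T\mathcal T^T\|\lesssim1$.*

*Proof.* The operator $\mathcal T^T$ has the same law as $\mathcal T$, so it suffices to bound the first term. Real parts can be omitted in upper bounds. Write
$$T(X,\cdot)=\operatorname*{avg}_{f''}w''\langle f'',Y\rangle,\qquad Y=\operatorname*{avg}_{f,f'}\,(w^TXw')\,ff',\qquad ff'=(f_jf_j')_j.$$
For fixed $u$, the mean of $w''\langle f'',u\rangle$ is $B^T\bar Au+2K^{-1}\sum_jB_j^TA_j^Tu_j$, which has norm $O(|u|_0)$. By Lemma 2, (T2), and (7),
$$\mathbb E\Big\|\operatorname*{avg}_{f''}w''\langle f'',u\rangle\Big\|^2\lesssim|u|_1^2:=|u|_0^2+\frac{M\tau}{\ell K}\|u\|^2\lesssim\|u\|^2.\tag{14}$$
Split $T=S+R$, where $S$ uses $\mathbb EY$ in place of $Y$.

*The tensor $S$.* We have $\mathbb EY_j=D_j(G_j\circ\tilde B_jX\tilde B_j^T)D_j^T$, so $\alpha(S)\lesssim1$. Also
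$$\sum_k\|(A_j\tilde B_je_k)(A_j\tilde B_jx)\|_F^2=O\big(\|(A_j\tilde B_jx)D_j\|_F^2\big)=O(\|x\|^2),$$
so $\beta(S)\lesssim1$.

*The tensor $R$.* We show that $\alpha(R)\lesssim M^{-1/2}$. Let $\|X\|_F=1$ and $\psi=(w^TXw')ff'$. The Hoeffding decomposition gives
$$\mathbb E|Y-\mathbb EY|_1^2\le\frac{\mathbb E|\psi|_1^2}{\ell^2}+\frac{\mathbb E|\mathbb E_{f'}\psi|_1^2+\mathbb E|\mathbb E_f\psi|_1^2}{\ell}.\tag{15}$$

For the first term, (8) and (T1) give
$$\|f_jf_j'\|_F^2=|z_j^Tz_j'|^2\|z_j\|^2\|z_j'\|^2/\vartheta^2\prec N^3\tau^2.$$
Put $p=D_j^Tz_j$ and $p'=D_j^Tz_j'$. The vector $A_j^T(f_jf_j')=(z_j^Tz_j')\,p\circ p'/\vartheta$ has conditional second moment $\prec NM\tau^2$. Its conditional mean has squared norm $O(\theta^{-2}\omega^TH_j\omega')\prec M$, by (3) and (9). Conditional independence gives $|ff'|_0^2\prec M+NM\tau^2/K$.

Since $\mathbb E|w^TXw'|^2\lesssim1$, (T2) and (5) yield
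$$\frac{\mathbb E|\psi|_1^2}{\ell^2}\lesssim\frac M{\ell^2}+\frac{NM\tau^2}{K\ell^2}+\frac{MN^3\tau^3}{K\ell^3}\lesssim\frac1M+\frac1N+\frac1{\sqrt M}.$$

Next, $(\mathbb E_{f'}\psi)_j=f_j(A_jx)$ with $x=\tilde B_jX^Tw$. Since $\|p\|_\infty^2\prec1+v$, the following bounds hold simultaneously for all $x$:
$$\|f_j(A_jx)\|_F^2=\|z_j\|^2\|D_j(x\circ p)\|^2/\vartheta\prec(N\tau/\theta)\|x\|^2,$$
$$\|A_j^T(f_j(A_jx))\|^2=\|p\circ G_j(p\circ x)\|^2/\vartheta\prec(\theta^{-1}+\tau)\|x\|^2.$$
Use $\mathbb E\|X^Tw\|^2\lesssim1$, (5), $\theta\ge M^{-1/2}$, and $K\le M^3$ to obtain
$$\frac{\mathbb E|\mathbb E_{f'}\psi|_1^2}\ell\lesssim\frac1{\theta\ell}+\frac\tau\ell+\frac{NM\tau^2}{\theta K\ell^2}\lesssim\frac1{\sqrt M}.$$
The last term of (15) is symmetric.

By (14), $\alpha(R)\lesssim M^{-1/2}$, and hence $\beta(R)\lesssim M^{1/2}$. Apply (13) to the four pairs $(S,S')$, $(S,R')$, $(R,S')$, and $(R,R')$. ∎

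Let $o_m$ be the rows of $V$, viewed as column vectors, and let $\Pi X=\sum_m(o_m^TXo_m)o_mo_m^T$.

**Lemma 4 (mean).** *We have $\|\mathbb E\mathcal T-(\operatorname{avg}_j\chi_j^3)^2\,\Pi\|=O(\delta+\mu)$.*

*Proof.* Let $\|\cdot\|_{(r)}$ be the operator norm of the unfolding along mode $r$. For deterministic tensors, $\alpha=\|\cdot\|_{(3)}^2$ and $\beta=\|\cdot\|_{(2)}^2$.

We have $\mathbb ET=\operatorname{avg}_j\mathcal H_j(\tilde B_j\cdot,\tilde B_j\cdot,\tilde B_j\cdot)$, where, dropping $j$, $\mathcal H_{kbc}=G_{kb}G_{bc}G_{ck}$. This tensor is symmetric and $\mathcal H(\cdot,\cdot,x)=G\circ(G\operatorname{diag}(x)G)$. Its unfolding norms are therefore $O(1)$, and replacing $\tilde B_j$ by $\chi_jV$ costs $O(\delta)$ in each of them.

Write $\mathcal H-\sum_me_m^{\otimes3}=E^1+E^2$, where $E^1$ contains the entries with $k\ne b$. Then
$$\|E^1\|_{(3)}=O(\mu),\qquad\|E^2\|_{(2)}^2=\max_b\sum_c\big(G_{bb}G_{bc}^2-\mathbb 1[b=c]\big)^2=O(\mu^2).$$
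By subtraction, both tensors are $O(1)$ in both norms. Expand (4) bilinearly. By (13), every term containing an error tensor has norm $O(\delta+\mu)$. The remaining term is the stated multiple of $\Pi$. ∎

The next lemma adapts the random contractions of [7], [8].

**Lemma 5 (rounding).** *If $\|Q-\Pi\|\le\varepsilon\le10^{-3}$, a polynomial-time algorithm finds, w.o.p., every $o_m$ up to sign and error $O(\varepsilon)$.*

*Proof.* Let $Q'_{bc}=Q'(e_be_c^T)$. By convex programming, find $Q'$ within $2\cdot10^{-3}$ of $Q$ such that
$$\sum_{b,c}Q'_{bc}(Q'_{bc})^T\preceq2I,\qquad\sum_{b,c}(Q'_{bc})^TQ'_{bc}\preceq2I.$$
The operator $\Pi$ is strictly feasible. For a standard Gaussian matrix $X$, we have $\mathbb E\|Q'X\|\le r:=2\sqrt{\log2M}$ [21].

Fix $m$ and write $X=\nu\,o_mo_m^T+X^\perp$, with $\nu$ independent of $X^\perp$. By Jensen and Markov, $\|Q'X^\perp\|\le2r$ with probability at least $1/2$. With probability $M^{-O(1)}$ we also have $\nu\ge400r$. In that case $\|Q'X/\nu-o_mo_m^T\|\le0.01$, so the top left singular vector $c$ of $Q'X$ satisfies $(c^To_m)^2\ge0.99$. Polynomially many trials produce such a vector for every $m$.

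Keep the candidates with $\|Q(cc^T)\|_F\ge0.95$. The vectors just described pass this test. Every vector that passes has $\sum_m(c^To_m)^4\ge0.88$, and hence $(c^To_m)^2\ge0.88$ for some $m$. The top left singular vector of $Q(cc^T)$ is then within $O(\varepsilon)$ of $\pm o_m$. Return these vectors after removing near-duplicates. ∎

*Proof of Theorem 1.* Since $F_k=\Omega(M)$, Steps 2 and 3 use at most half of the samples. Lemmas 3 and 4 and (T4) give $\|Q-\Pi\|=O(\delta+\mu)$. After relabeling, Lemma 5 gives $c_m=\pm o_m+O(\delta+\mu)$. By Lemma 2,
$$\mathbb E[f_k\,w^Tc_m]=\pm\chi_kd_{km}d_{km}^T+O(\delta+\mu)$$
in operator norm. For each real unit vector $u$, (T2) gives
$$\mathbb E\|(w^Tc_m)f_ku\|^2=\vartheta^{-1}\,\mathbb E\,|w^Tc_m|^2\|z_k\|^2|z_k^Tu|^2\lesssim F_k.$$
By (T4), the trimmed mean in Step 5 has error at most $\delta$. Singular vector perturbation completes the proof. ∎

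## Appendix C. Proof of Corollary 1

Drop the index $j$. On a separate batch, the sample covariance divided by $\theta$ is $\hat\Sigma=D(I+E)D^T$, with $\|E\|\le\delta$ w.o.p. [22]. The whitened dictionary $D'=\hat\Sigma^{-1/2}D$ has Gram matrix $(I+E)^{-1}$. It satisfies Assumption 1 with $\kappa=2$ and $\mu=2\delta$, and we may take $v=2\theta$. Theorem 1 gives $\hat d=d'_m+O(\delta)$, up to sign.

On $\ell$ fresh whitened samples, minimize $\sum_i|r^Ty^i|$ subject to $\hat d^Tr=1$. Write $D'^Tr=he_m+u$ with $u\perp e_m$. The constraint gives $h\ge h_0-O(\delta)\|u\|$, where $h_0>0$ is the feasible value at $u=0$. The objective is at least
$$h\sum_i|x^i_m|+\sum_i\Big(\operatorname{sign}(x_m^i)\,u^Tx^i+\mathbb 1[x_m^i=0]\,|u^Tx^i|\Big),$$
with equality at $u=0$.

Each term of the second sum has mean at least $\theta(1-\theta)\sqrt{2/\pi}\,\|u\|$. The terms have subgaussian increments in $u$, so w.o.p. the sum deviates from its mean by $O(\sqrt{\ell M})\|u\|$ uniformly in $u$ [22]. Also $\sum_i|x_m^i|\le\ell$ w.o.p. Hence $u=0$ is the unique minimizer, and $r^T$ is a multiple of row $m$ of $D'^{-1}$. Inverting the matrix of these rows and undoing the whitening recovers $D$. ∎

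## Appendix D. Proof of Theorem 2

We first check that the Gaussian ensemble satisfies Assumption 1 w.o.p. Standard bounds [22] give $\mu\lesssim M^{-1/2}$, and give $\|D_j\|^2\le\kappa$ except with probability $e^{-\Omega(M)}$.

The matrix $G_j\circ G_j$ dominates the Gram matrix of the traceless parts of $d_{jm}d_{jm}^T$. These parts are independent and centered, with squared norm $1+o(1)$ and covariance at most $2N_j^{-2}I$. For a fixed bipartition of the atoms, (T3) bounds the squared norm of the cross block by $\lesssim M/N_j^2$. Averaging over bipartitions shows that the off-diagonal part has norm $o(1)$.

We now construct a random variable $u$ with $\mathbb Eu^2\le1$ that has essentially the same correlation as $\varphi$ with every polynomial of degree $q$. Certificates of this kind are developed in [19], [23]. In our setting the pairwise support overlaps may be easy to estimate, so they must be included in the certificate. We do this by changing variables from couplings to correlations, an idea from inverse Ising expansions [24].

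By adding samples, assume $L\ge M$. Let $p=2$ if $\|a\|_2^{-2}$ is the larger term of $L_0$, and $p=3$ otherwise. For the last sentence of the theorem, take $p=1$.

### 1. Generating function

Divide modality $j$ by $\sqrt{v_j/2}$. The data become $Y=X+Z$, where $Z$ is standard Gaussian and independent of everything else. When $\|D_j\|^2\le\kappa$, the vector $X_j^i$ is conditionally Gaussian with covariance
$$I+\frac2{v_j}\sum_m(\gamma_m^i-\theta)d_{jm}d_{jm}^T.$$
Until Step 6, we use this formula for all $D_j$ and define moments by Wick's rule.

For an array $t=(t_j^i)$, put $\mathbb E_t[\,\cdot\,]=\mathbb E[\,\cdot\,e^{t\cdot X}]/\mathbb Ee^{t\cdot X}$, regarded as a power series in $t$. Under $\mathbb E_t$, the $M$ atoms, each taken with its indicators and across all modalities, remain i.i.d.

Let $\xi\in\mathbb R^L$ be the standardized indicators of one atom, and put
$$S_j=c_j\sum_i\xi_i\,t_j^i(t_j^i)^T,\qquad c_j=\frac{2\sqrt{\theta(1-\theta)}}{N_jv_j},\qquad N_jc_j^2\le4a_j.$$
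Gaussian integration shows that the law of $\xi$ is tilted by $\exp\sum_{n\ge1}V_n$, where $V_n=\sum_j\operatorname{tr}S_j^n/(2n)$. Given $\xi$, the atom in modality $k$ is Gaussian with covariance $R/N_k$, where $R=(I-S_k)^{-1}$. Thus
$$\mathbb E_t\varphi=M\,\mathbb E_t[R_{12}R_{34}+R_{13}R_{24}+R_{14}R_{23}].\tag{16}$$

### 2. Summing the low-order couplings

Write $\sum_{n<p}V_n=h^T\xi+\frac12\xi^T\Lambda\xi+\text{const}$, with $\Lambda=0$ if $p\le2$ and $h=0$ if $p=1$. Since $\xi_i^2$ is affine in $\xi_i$, we may change the diagonal of $\Lambda$ and compensate in $h$. By the implicit function theorem, choose it so that
$$\Delta=(I-\Lambda)^{-1}-I$$
has zero diagonal. Put $b=(I+\Delta)h$. Both $b$ and $\Delta$ vanish at $t=0$.

We have $\mathbb Ee^{x^T\xi}=e^{\|x\|^2/2}F(x)$, where $F(x)=\exp\sum_i\sum_{r\ge3}\lambda_rx_i^r$. Cauchy's estimate on a disc of radius $\sqrt{\theta(1-\theta)}/2$ gives $|\lambda_r|\le O(1)^r\theta^{1-r/2}$. Up to a factor independent of $x$,
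$$\mathbb Ee^{(h+x)^T\xi+\xi^T\Lambda\xi/2}\ \propto\ e^{x^T(I+\Delta)x/2+b^Tx}\,\big(e^{\partial^T\Delta\partial/2}F\big)(b+x+\Delta x).\tag{17}$$
Indeed, the left side is $e^{\partial^T\Lambda\partial/2}$ applied to $e^{\|\cdot\|^2/2}F$ at $h+x$. If $F$ is replaced by the exponential of a linear form, (17) follows by completing the square. It extends to formal power series by linearity.

### 3. Diagrams

A *diagram* consists of sites, each carrying a sample index, and of three kinds of factors attached to them:

- A *field* $b_i$ is attached to one site.
- An *edge* $\Delta_{ii'}$ has two ends.
- A *chain* with $n$ *legs* is the coefficient of the ordered product $\xi_{i_1}\cdots\xi_{i_n}$ in one of two expressions. It is *closed* if it comes from $\sum_j\operatorname{tr}S_j^n$ with $n\ge p$, and *open* if it comes from an entry of $S_k^n$.

The *degree* $r$ of a site counts its fields, edge ends, and legs. The *size* of a diagram counts its fields, edges, and legs. Up to two sites may be *roots*, whose indices are fixed and distinct.

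The value of a diagram is the product of its factors times a weight, summed over the non-root indices. The weight may depend on the indices. Its magnitude is at most $\prod_{\text{sites}}\theta^{1-r/2}$, with $r$ increased by one at each root.

Call a diagram *good* if every root has positive degree and every other site either has degree at least three, or has degree two and carries a leg. A *good series* is a linear combination of good diagrams in which the absolute coefficients at each size $n\le q$ sum to $q^{O(n)}$. Diagrams of size greater than $q$ vanish to order greater than $q$ in $t$, and we discard them.

Let $\rho_i=\mathbb E_t\xi_i$ and $\rho_{ii'}=\mathbb E_t\xi_i\xi_{i'}$ for $i\ne i'$. We claim that these two quantities and $\mathbb E_t\varphi/M$ are good series.

To prove this, expand $\exp\sum_{n\ge p}V_n$ and the quantity being averaged in powers of $\xi$. Replace each $\xi_i$ by $\partial/\partial x_i$, and apply the result to (17) at $x=0$. Each $\lambda_r$ creates a site with $r\ge3$ attachments. Every other site has two attachments, at least one of which is a derivative, that is, a leg or a root. So all resulting diagrams are good. At size $n$ there are $n^{O(n)}$ ways to choose the factors and match the derivatives. The normalizing denominator is $1$ plus a good series, and inverting it only creates disjoint unions of good diagrams. This proves the claim.

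Every diagram in $\mathbb E_t\varphi/M$ has exactly two open chains, by (16). For $p\ge2$, inspection of the diagrams of size one gives
$$\rho_i=b_i+(\text{size}\ge2),\qquad\rho_{ii'}=\Delta_{ii'}+(\text{size}\ge2).\tag{18}$$

### 4. Change of variables

Solve (18) by repeated substitution, for both $b$ and $\Delta$ if $p=3$, and for $b$ alone if $p=2$. Nothing is needed for $p=1$. The restriction $i\ne i'$ on an edge is absorbed into the weight.

Substitution replaces a field or an edge end by at least one attachment, and it never removes a leg. It therefore preserves goodness. It also preserves the weight bound, because
$$\theta^{1-r/2}\,\theta^{1-(r'+1)/2}=\theta^{1-(r-1+r')/2}.$$
The coefficient sums are majorized by the power series $y(z)$ solving $y=z+\sum_{n\ge2}(q^{O(1)}y)^n$. Its $n$th coefficient is $q^{O(n)}$.

Thus, through order $q$ in $t$, the quantity $\mathbb E_t\varphi/M$ is a good series whose fields and edges are $\rho_i$ and $\rho_{ii'}$.

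### 5. The certificate

Choose $q$ disjoint blocks of $\lfloor M/q\rfloor$ atoms. In each diagram, assign a different block to each field and edge. Replace $\rho_i$ or $\rho_{ii'}$ by the average of $\xi_i$ or $\xi_i\xi_{i'}$ over its block. Expand the chains into monomials $t^\nu$, and replace each resulting monomial by the Hermite polynomial $\mathrm{He}_\nu(Z)$. Multiply the series by $M$ and call the result $u$.

The blocks are independent under $\mathbb E_t$, and $\mathbb E[\mathrm{He}_\nu(Z)e^{t\cdot Z}]=t^\nu\,\mathbb Ee^{t\cdot Z}$. Hence
$$\mathbb E[(u-\varphi)e^{t\cdot Y}]=0\quad\text{through order }q.\tag{19}$$

Consider the contribution to $u/M$ of one diagram of size $n$. Its terms are labeled by sample, modality, and coordinate indices. Every label appears in a Hermite polynomial or in a centered block average. Two terms are therefore orthogonal unless they use the same labels, so each term is correlated with at most $q^{O(n)}$ others. We also have $\mathbb E\,\mathrm{He}_\nu^2\le(2n)!$, and each block average has variance at most $2q/M$.

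A closed chain with $e\ge p$ legs has squared coefficients summing to $\sum_j(N_jc_j^2)^e\le(4\|a\|_p)^e$. For an open chain, the sum is at most $(4\|a\|_p)^e/N_k$. The second moment of the diagram is therefore at most
$$\frac{q^{O(n)}}{N_k^2}\prod_{\text{sites}}\Big(L\theta^{2-r}\prod_{\text{attachments}}\text{cost}\Big),\tag{20}$$
where a leg costs $\|a\|_p$, an edge end costs $M^{-1/2}$, and a field costs $M^{-1}$.

Put $\eta=2q^{2-C}$. In all cases the hypotheses and $L\ge M$ give $\|a\|_p\le M^{-1/2}$. So each cost is at most $M^{-1/2}\le\eta\theta$. We now bound the factor of one site.

- If $p=1$, only legs occur. If $p=2$, there are no edges, and $M^{-1}\le q\|a\|_2$ by Assumption 2. In both cases the factor is at most $Lq^2\|a\|_p^2\,\eta^{r-2}\le\eta^{r-1}$.
- If $p=3$ and $r=2$, the site carries a leg. Its factor is at most $L\|a\|_3/\sqrt M\le\eta$.
- If $p=3$ and $r\ge3$, the factor is at most $\eta^{r-3}L/(s\sqrt M)\le\eta^{r-2}$, by Assumption 2.

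Every site thus contributes at most $\eta^{r/3}$, and the degrees sum to at least $n$. For sufficiently large $C$, the triangle inequality gives
$$(\mathbb Eu^2)^{1/2}\le\frac M{N_k}\sum_{n\ge2}\big(q^{O(1)}\eta^{1/6}\big)^n\le1.$$

### 6. The actual distribution

The formula used in Step 1 is exact outside an event of probability $e^{-\Omega(M)}$. By (19) and Cauchy–Schwarz, the actual distribution satisfies
$$|\mathbb E(u-\varphi)Y^\nu|\le e^{-\Omega(M)}M^{O(q)}\qquad\text{for }|\nu|\le q.$$
By Markov's inequality, some value $x$ of $X$ has entries of size $M^{O(1)}$ and satisfies $\mathbb E_ZP(x+Z)^2\le4\mathbb EP^2$. Expanding $P(x+\cdot)$ in Hermite polynomials shows that the absolute coefficients of $P$ sum to at most $M^{O(q)}(\mathbb EP^2)^{1/2}$. Since $q\le\sqrt M$, we obtain
$$|\mathbb EP\varphi|\le(1+o(1))(\mathbb EP^2)^{1/2}.$$
Therefore $\mathbb E(P-\varphi)^2\ge M-2$. ∎

## Appendix E. Proof of Theorem 3

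Reveal the supports, all other atoms and their coefficients, and $\rho=\|d_{k1}\|^2$. The direction $e$ of $d_{k1}$ remains uniform on the sphere. The only informative observations are the residuals in which this atom is active. There are $\theta L$ of them on average, and they have law $\mathsf N(0,\sigma^2I+\rho ee^T)$ with $\sigma^2=v_k/2$.

The Kullback–Leibler divergence between two such laws is at most
$$\frac{\rho^2}{2\sigma^2(\sigma^2+\rho)}\le\frac{\rho(1+\rho)}{2\sigma^2(1+\sigma^2)}.$$
Hence the mutual information between $e$ and the data is $I=O(LN_k/F_k)$.

A fixed list of $M$ unit vectors succeeds with probability at most $2Me^{-N_k/8}$. By Fano's inequality, the success probability of any estimator is at most $(I+\log2)/(N_k/8-\log2M)$. This is at most $1/2$ when $c$ is small. ∎

## References

[1] I. Fedorov and B. D. Rao, "Multimodal sparse Bayesian dictionary learning," arXiv:1804.03740, 2018.

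[2] M. Aharon, M. Elad, and A. M. Bruckstein, "On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them," *Linear Algebra Appl.*, 2006.

[3] D. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," *COLT*, 2012.

[4] J. Błasiok and J. Nelson, "An improved analysis of the ER-SpUD dictionary learning algorithm," *ICALP*, 2016.

[5] S. Arora, R. Ge, and A. Moitra, "New algorithms for learning incoherent and overcomplete dictionaries," *COLT*, 2014.

[6] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere," arXiv:1504.06785, 2015.

[7] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," *FOCS*, 2016.

[8] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," *COLT*, 2017.

[9] A. Novikov and S. White, "Dictionary learning for the almost-linear sparsity regime," arXiv:2210.10855, 2022.

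[10] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156, 2023.

[11] M. Anderson, G.-S. Fu, R. Phlypo, and T. Adalı, "Independent vector analysis: Identification conditions and performance bounds," arXiv:1303.7474, 2013.

[12] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, and V. D. Calhoun, "From quadratic to linear sample complexity in multi-environment independent component analysis," arXiv:2611.06228, 2026.

[13] Z. Lu, "On the computational benefit of multimodal learning," *ALT*, 2024.

[14] A. Karchmer, "On stronger computational separations between multimodal and unimodal machine learning," *ICML*, 2024.

[15] I. J. Good, "A new formula for cumulants," *Math. Proc. Cambridge Philos. Soc.*, 1975.

[16] A. Hyvärinen and J. Hurri, "Blind separation of sources that have spatiotemporal variance dependencies," *Signal Processing*, 2004.

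[17] S. Minsker, "Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries," *Ann. Statist.*, 2018.

[18] S. B. Hopkins, J. Shi, and D. Steurer, "Tensor principal component analysis via sum-of-squares proofs," *COLT*, 2015.

[19] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[20] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[21] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[23] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," *STOC*, 2025.

[24] V. Sessak and R. Monasson, "Small-correlation expansions for the inverse Ising problem," *J. Phys. A*, 2009.
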